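# Near neighbors without decomposability: the approximation threshold for $\mu$-defective distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdullah, Moeller and Venkatasubramanian found $(1+\varepsilon)$-approximate nearest neighbors in fixed dimension and polylogarithmic time using two properties of a distance, the *reverse triangle inequality* (RTI) and *$\mu$-defectiveness*. They also assumed that the distance decomposes over the coordinates. We show that this assumption cannot be removed, and we determine the approximation that remains possible without it.

We consider continuous, symmetric, $\mu$-defective distances on open convex subsets of $\mathbb R^d$ that satisfy the RTI on every line and are accessed through an oracle. The threshold approximation factor is exactly $(\mu+1)/2$ in the plane, $\Theta(\mu)$ in three dimensions, and $\Theta(d\mu^2)$ for all $d\ge4$ and $\mu\ge2$.

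In fixed dimension, below the threshold, a data structure for $n$ points must either evaluate $\Omega(n)$ distances per query or store $\Omega(1)$ bits for every possible query. This is unconditional and allows randomization, unlimited computation, and evaluations at arbitrary points. Our upper bounds use polynomial space and polylogarithmic query time, with no bound on preprocessing time. The hard distances are constructed for this purpose and are not Bregman divergences.

## 1 Introduction

Low-dimensional approximate nearest neighbor (ANN) search usually relies on the triangle inequality and a packing bound. In their work on Bregman divergences, Abdullah, Moeller and Venkatasubramanian [2] proposed a substitute for each. The first is $\mu$-defectiveness: moving a point a distance $\delta$ changes its other distances by at most $\mu\delta$. The second is the RTI: the lengths of the pieces of an interval sum to at most the length of the whole.

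Their first algorithm applies to general distances with these properties, subject to technical assumptions, the main one being decomposability. Neither property needs coordinates for its statement. Indeed, the square root of any symmetrized Bregman divergence satisfies the RTI on every line, because its restriction to a line is a one-dimensional distance of the same kind. One might therefore hope that the RTI on every line could replace decomposability.

It cannot, for any $\mu>1$, even in the plane. The two properties do support constant-factor approximation, and the best factor depends on the dimension as follows.

| Dimension | Hard for every factor below | Achievable factor | Theorems |
|---|---|---|---|
| $d=2$ | $(\mu+1)/2$ | $(1+\varepsilon)(\mu+1)/2$ | 5.2, 7.1 |
| $d=3$ | $(\mu+1)/2$ | $33\mu$ | 5.2, 7.4 |
| $d\ge4$ | $\max\{(\mu+1)/2,\ 10^{-8}d\mu(\mu-1)\}$ | $7d\mu^2$ | 5.2, 6.6, 7.3 |

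The table concerns continuous symmetric distances on open convex domains, given by an oracle. "Hard" means that, with $m$ possible queries, a structure needs $\Omega(m)$ bits or $\Omega(n/d^2)$ distance evaluations. Since $m$ is arbitrary, no space bound depending only on $n$, $d$ and $\mu$ permits sublinear search. "Achievable" means polynomial space and polylogarithmic query time for fixed $d,\mu,\varepsilon$. We do not bound preprocessing time, and we have not optimized constants.

### 1.1 Overview of Techniques

**Hidden colors.** We give each data point its own color and each query a random color. A query will be close only to the data point of its color. We arrange that an exact evaluation of the distance, anywhere in the domain, reveals only a few equalities between colors. Disjoint caps of a disk then give the factor $(\mu+1)/2$.

**Neighborly polytopes.** For $d\ge4$ we place the points near the vertices of a cyclic polytope, so that any two are joined by a segment near an edge. Three effects multiply:

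- The log-determinant of a moment matrix makes the trip to the center $\Omega(d)$ times longer than an edge.
- A weight makes travel away from monochromatic edges $\Omega(\mu)$ times more expensive.
- A penalty for changing color gives another factor $\Omega(\mu)$, because it varies only where the weight is high.

The main task is to keep both properties exact at every scale, with constants independent of $d$ and of the number of vertices.

**Almost convex balls.** The two properties imply that taking the convex hull of a ball enlarges its radius by a factor $O(d\mu)$. Distant balls can therefore be separated by hyperplanes. In three dimensions we save a factor $\mu$ by treating four balls at once. In the plane we place portals on separating lines.

## 2 Related Work

Defectiveness goes back to Faragó, Linder and Lugosi [8], and its combination with the RTI is due to [2]. Abdelkader, Arya, da Fonseca and Mount [1] obtained $(1+\varepsilon)$-approximations without decomposability for Bregman divergences and scaling distances, under smoothness and growth conditions. Abdullah and Venkatasubramanian [3] proved non-adaptive cell-probe lower bounds for Bregman divergences in high dimension. These results do not determine what the two properties alone imply in fixed dimension.

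The closest lower bounds are those of Krauthgamer and Lee [11], who showed that large doubling dimension obstructs search in a black-box metric. There a query has no coordinates, and star-like finite metrics are hard. Our first example also uses a star. However, the algorithm here knows the query's coordinates and may probe the entire convex domain, so the example must obey the RTI everywhere without disclosing the answer.

Abraham, Chechik, Krauthgamer and Wieder [4] studied ANN search in planar graphs with a distance oracle. Our planar algorithm adapts the separator approach used there, and the portals of Thorup [14] and Klein [10].

We also use the neighborliness of cyclic polytopes [9], its connection with sparse recovery [7], a trace-norm metric on positive definite matrices [5], and Minty's parametrization [13]. Lemma 5.1 is a version with preprocessing of the known lower bound for same-cluster queries (see Mazumdar and Saha [12]).

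## 3 Definitions

Let $M\subseteq\mathbb R^d$ be open and convex, and let $\mu\ge1$.

**Definition 3.1.** A *$\mu$-distance* is a continuous symmetric function $D:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies

- **RTI:** $D(x,y)+D(y,z)\le D(x,z)$ whenever $y$ lies on the segment $[x,z]$;
- **$\mu$-defectiveness:** $|D(x',y)-D(x,y)|\le\mu D(x,x')$ for all $x,x',y$.

The RTI implies *monotonicity*: shrinking a segment does not increase its length. We call a function *additive* if it satisfies the RTI with equality. The RTI in [2] is a one-dimensional condition, applied to each coordinate. Requiring it on every line strengthens our lower bounds, and our upper bounds rely on it.

We write $B(p,r)=\{x\in M:D(p,x)<r\}$ and $t_+=\max(t,0)$. A *$c$-ANN* of $q$ in $P$ is a point $p\in P$ with $D(q,p)\le c\min_{p'\in P}D(q,p')$.

**The computation model.** Fix $M$, a set $P\subset M$ of $n\ge2$ data points, and a set $Q\subset M$ of $m\ge2$ possible queries. All three are known to the algorithm for free. An *$(S,T)$-scheme* for factor $c$ has two parts.

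1. The preprocessing sees an entire $\mu$-distance $D$ and writes $S$ bits.
2. Given $q\in Q$, the query algorithm reads these bits and adaptively evaluates $D$ exactly on at most $T$ pairs of points of $M$. It must return a $c$-ANN with probability at least $2/3$.

The parts may share random bits, and all other computation is free.

The *threshold* $c^*(d,\mu)$ is the infimum of the factors $c\ge1$ that admit schemes with $S=(n\log m)^{O(1)}$ and $T=(\log n)^{O(1)}$ for all $M,P,Q$. The constants may depend on $d,\mu,c$. We describe our algorithms on a real RAM, where they handle all queries in $M$, and convert them to schemes in Section 7.4.

## 4 Properties of $\mu$-distances

Averaging two instances of defectiveness gives an inequality noted in [2]:
$$D(q,p)\le\frac{\mu+1}{2}\bigl(D(q,y)+D(y,p)\bigr).\tag{1}$$
Combined with monotonicity, defectiveness also controls convex hulls.

**Lemma 4.1.** For any $\mu$-distance, $\operatorname{conv}B(p,r)\subseteq B(p,(2d\mu+1)r)$.

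*Proof.* By Carathéodory's theorem, any point of the hull is the last term of a sequence $x_0=a_0$, $x_k\in[x_{k-1},a_k]$, with $a_0,\dots,a_d\in B(p,r)$. At each step,
$$D(p,x_k)\le D(a_k,x_k)+\mu r\le D(a_k,x_{k-1})+\mu r\le D(p,x_{k-1})+2\mu r.\qquad\square$$

Both of our examples use the following penalty.

**Lemma 4.2.** Let $u_1,\dots,u_n:M\to[0,\infty)$ be convex, with at most one positive at each point. For $a>0$ put $\bar u_i=\min(u_i,a)$ and
$$E(x,y)=\max_{i\ne j}\min\{\bar u_i(x),\bar u_j(y)\}.$$
Then $E$ is continuous and symmetric, vanishes on the diagonal, and satisfies the RTI. Moreover,
$$|E(x',y)-E(x,y)|\le\max_i|\bar u_i(x')-\bar u_i(x)|.$$

*Proof.* Only the RTI needs an argument. Let $y\in[x,z]$. By symmetry we may assume $E(x,y)>0$, so $u_i(x)>0$ and $u_j(y)>0$ for some $i\ne j$. Since $u_j(x)=0$, convexity gives $u_j(z)\ge u_j(y)$. Hence $E(y,z)=0$ and $E(x,z)\ge E(x,y)$. $\square$

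Our first example will have arbitrarily many points at comparable mutual distances. The next lemma, which is not used later, shows that Bregman divergences have additional structure that prevents this even without decomposability.

**Lemma 4.3.** Let $\phi$ be $C^2$ with positive definite Hessian. Suppose that $D(x,y)=\sqrt{\tfrac12\langle x-y,\nabla\phi(x)-\nabla\phi(y)\rangle}$ is $\mu$-defective. Then $B(p,r)$ contains at most $(1+2\mu/\varepsilon)^d$ points with mutual distances at least $\varepsilon r$.

*Proof.* Let $G=\nabla^2\phi(p)$ and take the Minty map $z(x)=G^{1/2}x+G^{-1/2}\nabla\phi(x)$. From $\|a+b\|^2\ge4\langle a,b\rangle$ we get $\|z(x)-z(y)\|\ge\sqrt8\,D(x,y)$.

For $x\ne p$, the derivative of $D(\cdot,x)$ at $p$ in direction $v$ is
$$\frac{\langle z(p)-z(x),G^{1/2}v\rangle}{4D(p,x)}.$$
Defectiveness bounds this by $\mu\|G^{1/2}v\|/\sqrt2$. Thus $\|z(p)-z(x)\|\le\sqrt8\,\mu D(p,x)$, and a Euclidean volume comparison finishes the proof. $\square$

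## 5 Hiding a coloring

Write $P=\{p_1,\dots,p_n\}$, with $Q$ disjoint from $P$. A *coloring* is a map $\sigma:P\cup Q\to\{1,\dots,n\}$ with $\sigma(p_i)=i$.

A family of distances $D_\sigma$ is *$k$-local* if there are sets $N(x)\subseteq P\cup Q$ of size at most $k$, independent of $\sigma$, with the following property. The value $D_\sigma(x,y)$ is determined by $x$, $y$, and which pairs in $N(x)\cup N(y)$ have equal colors.

**Lemma 5.1.** Let $D_\sigma$ be a $k$-local family of $\mu$-distances in which $p_{\sigma(q)}$ is the only $c$-ANN of each $q\in Q$. Every $(S,T)$-scheme for factor $c$ satisfies
$$S\ge m/5-2\qquad\text{or}\qquad 2k^2T+1>n/100.$$

*Proof.* Suppose $2k^2T+1\le n/100$, and choose $\sigma$ uniformly. Fix the scheme's random bits so that the expected fraction of correct answers is at least $2/3$. With probability at least $1/3$, at least $m/2$ answers are then correct.

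Now fix any string of $S$ bits, independently of $\sigma$. Run all $m$ queries on this string, allowing each $T$ evaluations. Simulate each evaluation by at most $2k^2$ tests of whether two distinct points have the same color. End each query by testing it against its answer. There are at most $mn/100$ tests in total.

We disclose some colors as the tests proceed. The colors of $P$ are disclosed initially. After a positive test we disclose the colors of both points. We also disclose the color of any point that has taken part in at least $n/2$ tests.

An undisclosed point has taken part in fewer than $n/2$ tests, all negative. Given the history and all other colors, its color is uniform on more than $n/2$ values. So a test involving an undisclosed point is positive with conditional probability at most $2/n$. If $Y$ counts these positive tests, then
$$\mathbb E\,2^Y\le(1+2/n)^{mn/100}\le e^{m/50}.$$

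Every correctly answered query is eventually disclosed, and at most $2Y+m/25$ queries are disclosed. Thus $m/2$ correct answers require $Y\ge0.23m$. This has probability at most $e^{m/50}2^{-0.23m}\le2^{-m/5}$. A union bound over the strings gives $2^{S-m/5}\ge1/3$. $\square$

**Theorem 5.2.** Let $d\ge2$, $1\le c<(\mu+1)/2$ and $n,m\ge2$, and let $M$ be the open unit ball. There are sets $P,Q$ of sizes $n,m$ for which every $(S,T)$-scheme for factor $c$ has $S\ge m/5-2$ or $2T+1>n/100$.

*Proof.* Choose $n+m$ disjoint open caps of $M$ and a point $v$ in each. These points form $P\cup Q$. Let $s_v$ be the positive part of an affine function defining the cap of $v$, scaled so that $s_v(v)=1$. For $\delta>0$ put
$$\rho(x,y)=\delta\|x-y\|+\sum_v|s_v(x)-s_v(y)|.$$
This is a metric. It is additive because each $s_v$ is monotone on every line.

Apply Lemma 4.2 with $u_i=\max_{\sigma(v)=i}s_v$ and $a=1$, and set $D_\sigma=\rho+(\mu-1)E$. The RTI holds termwise. Since $|E(x',y)-E(x,y)|\le\rho(x,x')$, the distance is $\mu$-defective. The family is $1$-local, with $N(x)=\{v:s_v(x)>0\}$.

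Finally, $D_\sigma(q,p_i)\le2+2\delta$ if $i=\sigma(q)$, and $D_\sigma(q,p_i)\ge\mu+1$ otherwise. Choose $\delta$ small and apply Lemma 5.1. $\square$

## 6 A lower bound in four or more dimensions

Let $d\ge4$, $n>d$ and $h=\lfloor d/2\rfloor+1\ge3$. Choose $n+m$ distinct points $v=(t_v,t_v^2,\dots,t_v^d)$, which we call *vertices*, and let $\Pi$ be their convex hull.

Each vertex $v$ will be replaced by a nearby point $\hat v$, and these points will form $P\cup Q$. We write $\sigma(v)$ for $\sigma(\hat v)$. In this section, constants in $O(\cdot)$ may depend on $\Pi$. They will disappear from the final bound.

### 6.1 An additive metric

For $x\in\Pi$, define the moment matrix $X(x)=(x_{i+j})_{0\le i,j<h}$, where $x_0=1$. It is affine in $x$. At a vertex it equals $b_vb_v^{\mathsf T}$, where $b_v=(1,t_v,\dots,t_v^{h-1})^{\mathsf T}$. It is therefore positive semidefinite on $\Pi$ and positive definite in the interior.

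For positive definite $X,Y$, put $\rho_1(X,Y)=\sum_j|\log\beta_j|$, where the $\beta_j$ are the eigenvalues of $X^{-1}Y$. We recall the facts we need about this metric [5].

**Lemma 6.1.** The function $\rho_1$ is an additive metric. If $Y\succeq X$, it equals $\log\det Y-\log\det X$. For every positive semidefinite $Z$,
$$\det(X'+Z)\le e^{\rho_1(X,X')}\det(X+Z).\tag{2}$$

*Proof.* The function is invariant under simultaneous congruence. Diagonalizing both matrices proves additivity and the determinant formula.

By Cauchy interlacing, $\sum_j(\log\beta_j)_+$ is the maximum of $\log(\det Y|_U/\det X|_U)$ over subspaces $U$, with value $0$ for $U=0$. This expression and its reverse satisfy the triangle inequality, and their sum is $\rho_1$.

For (2), take $X=I$ and $X'=\operatorname{diag}(\beta_j)$. Expanding in principal minors of $Z$ gives $\det(X'+Z)\le\prod_j\max(1,\beta_j)\cdot\det(I+Z)$. $\square$

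Write $\Pi$ as the intersection of its facet halfspaces $\{f\ge0\}$. The classical Hilbert metric
$$H(x,y)=\max_f\log\frac{f(x)}{f(y)}+\max_f\log\frac{f(y)}{f(x)}$$
is an additive metric on the interior, and both of its terms are nonnegative. Our base metric is
$$\rho(x,y)=H(x,y)+\rho_1(X(x),X(y)).$$

### 6.2 Measuring color

A *representation* of $x\in\Pi$ is a way of writing it as a convex combination of vertices. Let $\lambda_v(x)$ be the least weight of $v$ in any representation, and put $\nu(x)=1-\sum_v\lambda_v(x)\ge0$.

Each $\lambda_v$ is convex, since representations can be mixed. By Carathéodory's theorem, at most $d+1$ of them are positive at any point.

**Lemma 6.2.** There is a constant $K_0>0$, depending on $\Pi$, such that $\nu(x)\le K_0\det X(x)^{1/h}$ on $\Pi$.

*Proof.* Take a representation $\alpha$ of $x$. Let $F$ consist of its $h-1$ heaviest vertices, and let $\alpha_*$ be the next largest weight. The Cauchy–Binet formula and the Vandermonde determinant give $\alpha_*^h=O(\det X(x))$.

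Let $\beta$ be any other representation. Every polynomial in $t$ of degree at most $d$ has the same mean under $\alpha$ and $\beta$. Applying this to $\prod_{v\in F}(t-t_v)^2$ shows that $\beta$ has mass $O(\alpha_*)$ outside $F$. Applying it to the Lagrange polynomials of $F$ then gives $|\beta_v-\alpha_v|=O(\alpha_*)$ for $v\in F$. Thus $\sum_{v\in F}\lambda_v(x)\ge1-O(\alpha_*)$. $\square$

Set $K=hK_0$ and define
$$\theta(x)=K\det X(x)^{1/h},\qquad \ell_i(x)=1-\sum_{\sigma(v)=i}\lambda_v(x),\qquad I_i=\ell_i+\theta.$$
All three are nonnegative and concave, $\theta$ by Minkowski's determinant inequality. We also have $\nu\le\theta/h$.

The next lemma is the source of the factor $d$. It says that $\log I_i$ is stable under mixing, with an error of only $O(\rho/h)$.

**Lemma 6.3.** Let $x,x',y$ be interior points of $\Pi$ and let $s\in[0,1]$. Put $z=sx+(1-s)y$ and $z'=sx'+(1-s)y$. For every color $i$,
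$$\frac{I_i(z')}{I_i(z)}\le\max\Bigl\{1,\frac{I_i(x')}{I_i(x)}\Bigr\}\,e^{4\rho(x,x')/h}.$$

*Proof.* Assume $s>0$ and $x\ne x'$. Drop the index $i$ and put $\eta=\rho(x,x')/h$. For a function $\psi$, write
$$\Gamma\psi=\psi(z')-\psi(z)+s\bigl(\psi(x)-\psi(x')\bigr).$$

By (2), $\theta(z')\le e^\eta\theta(z)$ and $\theta(x')\ge e^{-\eta}\theta(x)$. Since $s\theta(x)\le\theta(z)$,
$$\Gamma\theta\le(e^\eta-e^{-\eta})\theta(z)\le2\eta e^\eta\theta(z).$$

We prove the same bound for $\Gamma\ell$. Let $\delta=1-e^{-H(x,x')}\le h\eta$, and define $w,w'$ by
$$x=(1-\delta)x'+\delta w,\qquad x'=(1-\delta)x+\delta w'.$$
By the definition of $H$, every facet function is nonnegative at $w$ and $w'$, so both lie in $\Pi$. Also $w+w'=x+x'$.

With $\tilde w=sw+(1-s)y$ we have $z=(1-\delta)z'+\delta\tilde w$. Concavity, applied at $z$ and at $x'$, gives
$$\Gamma\ell\le\delta\bigl[\ell(z')+s\ell(x)-\ell(\tilde w)-s\ell(w')\bigr].$$
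The two pairs of points have the same weighted average,
$$b=\frac{z'+sx}{1+s}=\frac{\tilde w+sw'}{1+s}.$$
Now $\ell$ is concave, while $\ell-\nu=\sum_{\sigma(v)\ne i}\lambda_v$ is convex and at most $\ell$. So the bracket is at most $(1+s)\nu(b)$. Using $\nu\le\theta/h$, then (2), and then $sX(x)\preceq X(z)$, we obtain
$$\begin{aligned}
\Gamma\ell&\le\eta K\det\bigl(sX(x')+X(z)\bigr)^{1/h}\\
&\le\eta e^\eta K\det\bigl(sX(x)+X(z)\bigr)^{1/h}\le2\eta e^\eta\theta(z).
\end{aligned}$$

Adding the two bounds gives
$$I(z')\le sI(x')+\bigl(I(z)-sI(x)\bigr)+4\eta e^\eta I(z).$$
The middle term is nonnegative by concavity. With $R=\max\{1,I(x')/I(x)\}$, the right side is thus at most $R\,I(z)(1+4\eta e^\eta)\le R\,I(z)e^{4\eta}$. $\square$

On the interior of $\Pi$, define the *depths*
$$u_i=\bigl(-h\log(2I_i)\bigr)_+,\qquad u=\max_iu_i.$$
These functions are convex, hence continuous. Since $\ell_i+\ell_j\ge1$ for $i\ne j$, at most one $u_i$ is positive at any point. We call that color *active* there. Put
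$$g(x,y)=\min_{z\in[x,y]}u(z),\qquad \tau(x,y)=u(x)+u(y)-2g(x,y).$$
By convexity, $\tau$ is the total variation of $u$ along the segment, so it is additive. If $g(x,y)>0$, then by connectedness a single color is active on all of $[x,y]$.

**Lemma 6.4.** For all interior points $x,x',y$ and every $i$,
$$u_i(x)-u_i(x')\le u(x)-g(x,x')\le\tau(x,x'),\tag{3}$$
$$g(x,y)-g(x',y)\le u(x)-g(x,x')+4\rho(x,x'),\tag{4}$$
$$\tau(x',y)-\tau(x,y)\le\tau(x,x')+8\rho(x,x').\tag{5}$$

*Proof.* The second inequality in (3) follows from $u(x')\ge g(x,x')$. The first is clear if $g(x,x')=0$. Otherwise one color is active on $[x,x']$. For that color $u_i(x')\ge g(x,x')$, and for every other color the left side is zero.

For (4), we may assume that $g(x,y)>0$, with color $i$ active on $[x,y]$. By (3) it suffices to show
$$g(x,y)-g(x',y)\le(u_i(x)-u_i(x'))_++4\rho(x,x').$$
If $u_i(x')=0$, this follows from $g(x,y)\le u_i(x)$. Otherwise Lemma 6.3 gives
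$$u(z')\ge u_i(z)-(u_i(x)-u_i(x'))_+-4\rho(x,x')$$
for all corresponding points $z\in[x,y]$ and $z'\in[x',y]$. Minimizing over $z'$ proves the claim.

Substituting (4) into the definition of $\tau$ gives (5). $\square$

### 6.3 Building the distance

Let $o$ be the average of the vertices. For a small $\varepsilon>0$, put
$$L=\log(1/\varepsilon),\qquad M=\operatorname{int}\bigl((1-\tfrac\varepsilon2)\Pi+\tfrac\varepsilon2o\bigr),\qquad \hat v=(1-\varepsilon)v+\varepsilon o\in M.$$
Set $a=(h-\frac52)L$. Since $h\ge3$, we have $a\ge hL/6\ge dL/12$.

**Lemma 6.5.** For all sufficiently small $\varepsilon$ and every coloring, the following hold.

1. If $\sigma(v)=\sigma(v')=i$, possibly with $v=v'$, then $u_i\ge a+L/4$ on $[\hat v,\hat v']$.
2. If $x,y\in M$ and $g(x,y)\ge a$, then $\rho(x,y)\le7L+O(1)$ and $\tau(x,y)\le5L+O(1)$.

*Proof.* On $[\hat v,\hat v']$, the matrix $X(x)$ is the sum of $\varepsilon X(o)$ and a bounded matrix of rank at most two. Hence $\theta(x)=O(\varepsilon^{(h-2)/h})$. Some representation of $x$ puts mass at most $\varepsilon$ on other colors, so $\ell_i(x)\le\nu(x)+\varepsilon$. It follows that $u_i(x)\ge(h-2)L-O(1)$, which proves part 1.

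For part 2, every $x\in M$ satisfies $X(x)\succeq X_0:=\frac\varepsilon2X(o)$. If $u(x)>0$, then $\theta(x)\le e^{-u(x)/h}$. By Lemma 6.1,
$$0\le\rho_1(X_0,X(x))=h\log\theta(x)+hL+O(1)\le hL-u(x)+O(1).$$
So both endpoints have depth at most $hL+O(1)$, and their matrices are within $\frac52L+O(1)$ of $X_0$. This bounds $\tau(x,y)$ and $\rho_1(X(x),X(y))$ by $5L+O(1)$.

Each facet function lies between $\frac\varepsilon2f(o)$ and $O(1)$ on $M$, so $H(x,y)\le2L+O(1)$. $\square$

**Theorem 6.6.** Let $d\ge4$, $\mu>1$, $n>d$, $m\ge2$, and $1\le c\le10^{-8}d\mu(\mu-1)$. There are an open polytope $M\subset\mathbb R^d$ and sets $P,Q\subset M$ of sizes $n,m$ for which every $(S,T)$-scheme for factor $c$ satisfies
$$S\ge m/5-2\qquad\text{or}\qquad2(d+1)^2T+1>n/100.$$

*Proof.* Suppose first that $\mu\ge2$. The function $A=16\rho+\tau$ is additive, and by (5) it is $\frac32$-defective. Choose $\varepsilon$ small enough that Lemma 6.5 applies and gives
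$$g(x,y)\ge a\ \Longrightarrow\ A(x,y)\le120L.\tag{6}$$

Put $\omega=1+\mu/4000$. Let $W(x,y)$ equal $\omega$ when $g(x,y)\le a$, equal $1$ when $g(x,y)\ge a+L/4$, and depend linearly on $g(x,y)$ in between. Let $E$ be the penalty of Lemma 4.2 for these $u_i$ and $a$. Define
$$D_\sigma(x,y)=W(x,y)A(x,y)+\frac{\omega\mu}{8}E(x,y).$$
This function is continuous and symmetric, and it vanishes exactly on the diagonal.

*The RTI.* Enlarging a segment cannot increase $g$, so it cannot decrease $W$. Since $A$ is additive, $WA$ satisfies the RTI. So does $E$.

*Defectiveness.* We split $D_\sigma(x',y)-D_\sigma(x,y)$ into three terms. The first is
$$W(x',y)\bigl(A(x',y)-A(x,y)\bigr)\le\tfrac32\omega A(x,x').$$

The second is $(W(x',y)-W(x,y))A(x,y)$. It can be positive only if $g(x,y)>a$, and then (6) applies. By (3) and (4), $g(x,y)-g(x',y)\le A(x,x')$. This term is therefore at most
$$\frac{4(\omega-1)}{L}A(x,x')\cdot120L=480(\omega-1)A(x,x').$$

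The third is the change in the penalty. If $g(x,x')\ge a$, then $\bar u_i(x)=\bar u_i(x')$ for all $i$, and the change is zero. Otherwise $W(x,x')=\omega$, so Lemma 4.2 and (3) bound it by
$$\frac{\omega\mu}8\tau(x,x')\le\frac\mu8D_\sigma(x,x').$$

As $A\le D_\sigma$, the defectiveness constant is at most
$$\tfrac32\omega+480(\omega-1)+\tfrac\mu8<\tfrac32+\tfrac\mu4\le\mu.$$

*Locality.* Take $N(x)=\{\hat v:\lambda_v(x)>0\}$. By convexity, $N(z)\subseteq N(x)\cup N(y)$ for $z\in[x,y]$. The color classes within this union therefore determine $u$ on the whole segment. They also determine whether the active colors at $x$ and $y$ agree. Since $\rho$ does not depend on $\sigma$, the family is $(d+1)$-local.

*The gap.* If $i=\sigma(q)$, then Lemma 6.5 gives $W(q,p_i)=1$ and $E(q,p_i)=0$, so $D_\sigma(q,p_i)\le120L$. If $i\ne\sigma(q)$, then $E(q,p_i)=a$ and
$$D_\sigma(q,p_i)\ge\frac{\mu^2}{32000}\cdot\frac{dL}{12}.$$
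The ratio exceeds $10^{-8}d\mu^2$, and Lemma 5.1 applies.

For $1<\mu<2$, take instead $D_\sigma=\frac9{\mu-1}\rho+\tau$. This family is additive and $(d+1)$-local, and it is $\mu$-defective by (5). For small $\varepsilon$, Lemma 6.5 gives $D_\sigma(q,p_{\sigma(q)})\le70L/(\mu-1)$. Every other data point has $g(q,p_i)=0$, so $D_\sigma(q,p_i)\ge2a\ge dL/6$. The ratio is at least $d(\mu-1)/420>c$. $\square$

## 7 Matching upper bounds

Throughout this section, $D$ is any $\mu$-distance and an evaluation takes unit time.

### 7.1 The plane

**Theorem 7.1.** For $d=2$ and $0<\varepsilon<1$, there is a structure of size $O(\mu^3\varepsilon^{-2}n\log n)$ that finds a $(1+\varepsilon)\frac{\mu+1}2$-ANN in time $O(\mu^2\varepsilon^{-1}\log n\,\log(n\mu/\varepsilon))$.

*Proof.* Choose axes so that the data points have distinct first coordinates. Split $P$ by a vertical line through its median point, and recurse on the points strictly on each side. A query $q$ follows its own side down this tree, stopping if it lies on a splitting line.

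Let $p^*$ be a nearest neighbor. At the last visited node that holds $p^*$, the segment $[q,p^*]$ meets the splitting line. We search each visited node as follows and return the best point found. Let $\Lambda$ be the part of the node's line in $M$, and put $\alpha=\varepsilon/(10\mu)$.

*Portals.* For each point $p$ at the node, choose $x_p\in\Lambda$ with
$$r_p:=D(p,x_p)\le2\inf_{x\in\Lambda}D(p,x).$$
If $p\in\Lambda$, take $x_p=p$. Otherwise the infimum is positive, by monotonicity and continuity on a small circle around $p$.

The *portals* of $p$ are a maximal subset of $\{x\in\Lambda:D(p,x)\le r_p/\alpha\}$ that contains $x_p$ and has mutual distances greater than $\alpha r_p$. By defectiveness and the RTI, there are at most $1+(\mu+1)/\alpha^2$ of them. The *value* of a portal $y$ of $p$ is $F(y)=D(q,y)+D(y,p)$.

Suppose $[q,p]$ meets $\Lambda$ at $x$. We claim that $p$ has a portal of value at most $(1+4\mu\alpha)D(q,p)$.

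- If $D(p,x)\le r_p/\alpha$, some portal is within $\alpha r_p\le2\alpha D(q,p)$ of $x$. The claim follows from defectiveness and $D(q,x)+D(x,p)\le D(q,p)$.
- Otherwise $r_p<\alpha D(q,p)$, and $F(x_p)\le D(q,p)+(\mu+1)r_p$ suffices.

*Searching the portals.* Store all portals, in order along $\Lambda$, in a balanced binary tree. Each node represents an interval and records its portal with least $D(y,p)$.

Explore this tree level by level. Evaluate $F$ at the recorded portals of the current intervals. Let $y_0$ be the best portal so far, with value $F_0$, and stop if $F_0=0$. Expand an interval only if both of the following hold:

- its endpoints are more than $\alpha F_0$ apart;
- it contains $y_0$, or has an endpoint within $(\mu+1)F_0$ of $y_0$.

By the RTI, only $O(\mu/\alpha)$ intervals are expanded at each level.

An optimal portal $y^*$ always satisfies $D(y^*,y_0)\le(\mu+1)F_0$. So an interval containing it can be dropped only for being short. At that moment $F_0\le F(y^*)+\mu\alpha F_0$.

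At the node where $[q,p^*]$ meets the line, we thus find a portal of value at most
$$\frac{1+4\mu\alpha}{1-\mu\alpha}D(q,p^*)\le(1+\varepsilon)D(q,p^*).$$
By (1), its owner is the required neighbor. Summing over the $O(\log n)$ levels of splitting lines gives the space and time bounds. $\square$

### 7.2 Any fixed dimension

Say that a family of hyperplanes *resolves* a family of balls if every face of the arrangement is disjoint from at least one of the balls.

**Lemma 7.2.** Fix $d$ and $k$. Suppose that for any $k$ data points with minimum mutual distance $\Delta$, the balls of radius $\Delta/\gamma$ around them are resolved by $O(1)$ hyperplanes. Then a $(\gamma+\mu)$-ANN can be found in $O(\log n)$ time with $n^{O(kd)}$ space.

*Proof.* Overlay the hyperplanes of all $k$-subsets. In fixed dimension, point location among $N$ hyperplanes takes $O(\log N)$ time with $N^{O(d)}$ space [6].

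For each face $Z$ meeting $M$, put $r(p)=\inf_{x\in Z\cap M}D(p,x)$. Let $t_1<\dots<t_s$ be its distinct values on $P$. For each $j$, store a maximal subset $N_j$ of $\{p:r(p)\le t_j\}$ with mutual distances greater than $\gamma t_j$. By hypothesis, $|N_j|<k$.

Let $q\in Z$ have nearest neighbor $p^*$ at distance $r^*$, and note that $r(p^*)\le r^*$. Put $f_j=\min_{p\in N_j}D(q,p)$. Maximality and defectiveness give
$$t_j\ge r(p^*)\ \Longrightarrow\ f_j\le\gamma t_j+\mu r^*.\tag{7}$$

Call $j$ *good* if $f_j\le(\gamma+\mu)t_j$. Declare $0$ bad and $s+1$ good, with $N_0=N_{s+1}=\emptyset$. Binary search finds a bad $j$ such that $j+1$ is good. Return the best point of $N_j\cup N_{j+1}$.

If $j<s$ and $t_{j+1}\le r^*$, then $f_{j+1}\le(\gamma+\mu)r^*$. Otherwise $j\ge1$ and $r(p^*)\le t_j$. Since $j$ is bad, (7) forces $t_j<r^*$, and hence $f_j\le(\gamma+\mu)r^*$. $\square$

**Theorem 7.3.** In any fixed dimension $d$, a $7d\mu^2$-ANN can be found in $O(\log n)$ time with $n^{O(d)}$ space.

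*Proof.* Put $\gamma=(\mu+1)(2d\mu+1)$. If the convex hulls of $B(p,r)$ and $B(p',r)$ meet, then Lemma 4.1 and defectiveness give $D(p,p')<\gamma r$. For $r=D(p,p')/\gamma$ the hulls are therefore disjoint open convex sets, and one hyperplane resolves the balls. Apply Lemma 7.2 with $k=2$, noting that $\gamma+\mu\le7d\mu^2$. $\square$

### 7.3 Three dimensions

**Theorem 7.4.** For $d=3$, a $33\mu$-ANN can be found in $O(\log n)$ time with $n^{O(1)}$ space.

*Proof.* We verify the hypothesis of Lemma 7.2 with $k=4$ and $\gamma=32\mu$. Take four points with minimum mutual distance $\Delta$, and put $r=\Delta/(16\mu)$.

Perturb them to points $p_1,\dots,p_4$ with no three collinear. For a small enough perturbation, their mutual distances exceed $\Delta/2$, and the balls $B_i=B(p_i,r)$ contain the balls to be resolved. Let $K_i=\operatorname{conv}B_i$. Then
$$K_i\cap B_j=\emptyset\qquad(i\ne j),\tag{8}$$
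since by Lemma 4.1 a common point would give $D(p_i,p_j)<(6\mu+1)r+\mu r\le\Delta/2$.

**Case 1: the four hulls have no common point.** Separate the open convex set $K_1\times\dots\times K_4$ from the diagonal of $(\mathbb R^3)^4$. This gives linear functions $f_i$, not all zero, with $\sum_if_i=0$ and $\sum_ic_i\le0$, where $c_i=\sup_{K_i}f_i$.

Every point satisfies $f_i\ge c_i$ for some nonzero $f_i$, and this halfspace misses $K_i$. The planes $f_i=c_i$ thus resolve the balls.

**Case 2: the hulls have a common point.** Their intersection is open. Choose the origin in it so that any three of the vectors $p_i$ are linearly independent. By (8), the origin lies in no $B_i$.

The cones $C_i=\{tx:t>0,\ x\in B_i\}$ are pairwise disjoint. Indeed, if points of two balls lay on one ray, the nearer would belong to the hull of the other ball, contradicting (8). Also, $B_i$ is star-shaped about $p_i$, so $C_i$ is closed under adding positive multiples of $p_i$.

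Cut space by the six planes spanned by pairs of the $p_i$, and let $x$ lie in an open cell. In $\mathbb R^3/\mathbb Rx$ the images of the $p_i$ are pairwise independent. Two of the last three images lie strictly on the same side of the line spanned by the first. These two and the first have no positive linear dependence, so $x$ has coordinates of mixed signs in the corresponding basis.

After relabeling, the cell lies in an open octant of points $x_1p_1+x_2p_2+x_3p_3$ with sign pattern $(+,+,-)$ or $(-,-,+)$. Parametrize the rays in this octant by
$$(\xi,\zeta)=\pm\bigl(\log|x_1/x_3|,\ \log|x_2/x_3|\bigr),$$
using the plus sign for the first pattern and the minus sign for the second. The cones $C_1,C_2,C_3$ become disjoint planar sets $S_1,S_2,S_3$. They are closed under movement in the directions $(1,0)$, $(0,1)$ and $(1,1)$, respectively.

If $S_3$ is empty, the cell misses $B_3$. Otherwise let $\zeta_*=\inf_{S_3}\zeta$. Choose a sequence in $S_3$ along which $\zeta\to\zeta_*$ and $\zeta-\xi$ tends to a limit $\delta$. Either limit may be infinite. There are three regions to consider.

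- A point with $\zeta<\zeta_*$ is not in $S_3$.
- A point with $\zeta>\zeta_*$ and $\zeta-\xi>\delta$ is not in $S_1$. Its rightward ray meets the diagonal ray from a late term of the sequence.
- A point with $\zeta>\zeta_*$ and $\zeta-\xi<\delta$ is not in $S_2$. Its upward ray meets such a diagonal ray.

Each of the equations $\zeta=\zeta_*$ and $\zeta-\xi=\delta$ describes a plane through the origin, or nothing if the limit is infinite. Add these planes for every cell. We obtain $O(1)$ planes, each of whose open cells misses some $B_i$. The balls are open, so the closure of the cell misses $B_i$ too. This accounts for all lower-dimensional faces. $\square$

### 7.4 Storing the structures in bits

Suppose now that queries come from a known set $Q$ of size $m$.

Hyperplanes induce only $m^{O(d)}$ sign patterns on $Q$, so each can be recorded in $O(d\log m)$ bits. In Lemma 7.2, take the minimum defining $r(p)$ over $Z\cap Q$. It can then be named by a point of $Q$ and recovered with one evaluation.

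In Theorem 7.1, replace $\Lambda$ by a finite set containing one crossing point of each segment from $Q$ to $P$ that meets the line. Use the data endpoint whenever it lies on the line. A portal is then named by $O(\log(nm))$ bits, and each stored distance is recovered with one evaluation.

The proofs are unchanged, so the upper and lower bounds hold in the same model.

**Corollary 7.5.** For every $\mu\ge1$,
$$c^*(2,\mu)=\frac{\mu+1}2\qquad\text{and}\qquad\frac{\mu+1}2\le c^*(3,\mu)\le33\mu.$$
For every $d\ge4$ and $\mu\ge1$,
$$\max\Bigl\{\frac{\mu+1}2,\ 10^{-8}d\mu(\mu-1)\Bigr\}\le c^*(d,\mu)\le7d\mu^2.$$
In particular, $c^*(d,\mu)=\Theta(d\mu^2)$ for $d\ge4$ and $\mu\ge2$, with absolute constants.

## 8 Further work

When $\mu=1$, our distances are metrics for which straight segments are shortest paths, the subject of Hilbert's fourth problem. We have shown that $c^*(2,1)=1$, but we do not know whether $c^*(d,1)>1$ for some $d$.

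For $d\ge3$, we also do not know whether the factors above can be achieved with near-linear space or efficient preprocessing. Finally, the domain in Theorem 6.6 depends on $n$ and $m$. It remains open whether the same bound holds on a cube.
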